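# When quasiconvex cone constraints admit directionally independent multipliers and second derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** The problem $\min_C f(x)$, $g(x)\in-K$, with a nonsmooth $K$-quasiconvex function $g$, is studied in finite dimensions. The cones are closed, convex, pointed and solid. The multipliers in Dini type optimality conditions for this problem depend in general on the direction, and we determine when a rank condition removes this dependence. Let $p=\dim K$, and let $s(K)$ be the least dimension spanned by a nonempty open set of extreme directions of the polar cone. Suppose that $f$ is $C$-convex and $g$ is locally Lipschitz. Suppose also that at a weakly efficient point the limiting Jacobians of $g$ have rank at least $p-s(K)+2$, and the limiting gradients of the active constraints do not vanish. Then on the ball of radius $t$ this point minimizes a single Lagrangian up to $o(t)$. The multiplier may depend on $t$, but can be taken constant for directionally differentiable data. The rank bound is sharp for every cone, and equals 2 for the semidefinite and Lorentz cones. Under Slater's condition the rule characterizes the global solutions.

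An Alexandrov theorem is also proved, with no continuity assumption. All $K$-quasiconvex functions are twice differentiable almost everywhere on the set where their derivative has rank $p$ if and only if $K$ has no half-line factor. Likewise, two quasiconvex functions with a quasiconvex sum are twice differentiable almost everywhere on the set where their gradients are linearly independent.

**Keywords** Vector optimization · Quasiconvex vector functions · Dini derivatives · Kuhn-Tucker conditions · Semidefinite constraints · Alexandrov theorem

**Mathematics Subject Classifications** 90C46 · 90C26 · 26B25 · 49J52

## 1 Introduction

Throughout, $X_0\subset\mathbb R^n$ is open and convex, $Y$ and $Z$ are Euclidean spaces, $\dim Z=p$, and $C\subset Y$, $K\subset Z$ are pointed closed convex cones with nonempty interiors. For $f:X_0\to Y$ and $g:X_0\to Z$ we study the problem

$$\min{}_C\, f(x),\qquad g(x)\in-K. \tag{1}$$

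Ginchev [11] extended the quasiconvex programming of Arrow and Enthoven [3] to nonsmooth vector problems of this form. His multipliers depend on the direction in which the Dini derivative is taken. His Example 8.4 shows that this is unavoidable, even for piecewise linear data. Thus a solution need not minimize any single Lagrangian, not even to first order. The example uses the cone $\mathbb R_+$, and we ask how far the phenomenon depends on the ordering cone.

We attach to $K$ an integer $s(K)$. For locally Lipschitz $K$-quasiconvex constraints with nonvanishing active limiting gradients, and for convex objectives, the dependence on the direction disappears when the limiting Jacobians have rank at least $p-s(K)+2$. No smaller rank suffices (Theorems 4.1 and 7.1). In particular, full rank suffices exactly when the polar cone has no isolated extreme ray, and rank two suffices for semidefinite and second-order cone constraints. Under Slater's condition the resulting rule characterizes the global solutions, with no pseudoconvexity assumption on $g$ (Theorem 5.1). The multiplier may still depend on the scale, and Example 8.1 shows that this cannot be avoided.

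Earlier rules with a fixed multiplier assume convexity properties of the directional derivatives [7], or use the larger Clarke or Michel-Penot derivatives [6,20], or replace the Lagrangian by means of nonlinear generators [19]. The Clarke type rule holds in Ginchev's example too, so it does not imply first-order minimality of a Lagrangian. Here the directional derivatives need not exist. The convexity that is needed is derived from quasiconvexity.

A similar effect occurs at second order. Quasiconvex functions are differentiable almost everywhere (Crouzeix [8]), but Alexandrov's theorem [2] on second derivatives fails for them already on the line. We prove that it holds for $K$-quasiconvex functions, on the set where the derivative has full rank, exactly when $K$ has no half-line factor (Theorem 7.2). This follows from Theorem 6.1 on quasiconvex functions tied by a linear relation. The closest earlier results are those of Debreu and Koopmans [10] and Crouzeix and Lindberg [9], who derive regularity of the summands from quasiconvexity of a separable sum $h_1(x_1)+h_2(x_2)$. We need no separability, only independent gradients.

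The translation along a ray in Sect. 3 is inspired by the work of Kirchheim and Kristensen [14] on rank-one convex functions. For an Alexandrov theorem in that class see [13]. Section 6 uses rescaling in the manner of [17], an algebraic device going back to [18], and the singular integral approach to differentiability used for linear differential operators in [1,12].

## 2 Concepts of optimality and transversality

We write $B_r$ for the closed ball of radius $r$ about the origin. For a vector function $\phi$ we put $\phi_\xi=\langle\xi,\phi\rangle$. The positive polar cone of $K$ is $K'$, and $E(K)$ is the set of unit vectors on the extreme rays of $K'$. Every element of $K'$ is a finite nonnegative combination of elements of $E(K)$. The same notation is used for $C$.

The function $g$ is *$K$-quasiconvex* if $\{x\mid g(x)\in z-K\}$ is convex for every $z\in Z$ [15]. By the theorem of Benoist, Borwein and Popovici [4], this holds if and only if $g_\eta$ is quasiconvex for every $\eta\in E(K)$. We also use the elementary fact that if $h$ is quasiconvex and differentiable at $x$, then

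$$h(x+u)\le h(x)\quad\Longrightarrow\quad\langle\nabla h(x),u\rangle\le0. \tag{2}$$

**Definition 2.1** ([11]) A feasible point $x^0$ is a *global w-minimizer* of (1) if no feasible $x$ satisfies $f(x)-f(x^0)\in-\operatorname{int}C$. It is a *radial w-minimizer* if each ray from $x^0$ has an initial segment containing no such $x$.

Let $x^0$ be feasible. The *active functions* at $x^0$ are all $f_\xi$, $\xi\in E(C)$, and those $g_\eta$, $\eta\in E(K)$, for which $g_\eta(x^0)=0$. Fix $b_C\in\operatorname{int}C$ and $b_K\in\operatorname{int}K$. The normalized multipliers form the compact convex set

$$\Lambda=\{(\xi,\eta)\in C'\times K'\mid \langle\eta,g(x^0)\rangle=0,\ \ \langle\xi,b_C\rangle+\langle\eta,b_K\rangle=1\}.$$

For $\lambda=(\xi,\eta)\in\Lambda$, the Lagrangian $L(\cdot,\lambda)=f_\xi+g_\eta$ is a finite positive combination of active functions.

**Definition 2.2** For continuous $f,g$ and small $t>0$, the *gap* at $x^0$ is

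$$\delta(t)=\min_{\lambda\in\Lambda}\ \max_{|u|\le t}\ \big(L(x^0,\lambda)-L(x^0+u,\lambda)\big)\ \ge 0 .$$

Here the multiplier is chosen before the direction, whereas in [11] it is chosen after it.

For a locally Lipschitz vector function $\phi$, let $\partial_B\phi(x^0)$ be the set of *limiting Jacobians*. These are the limits of $\phi'(x^k)$ along points of differentiability $x^k\to x^0$. Put $Q(\phi)=\{\zeta\mid\phi_\zeta\text{ is quasiconvex}\}$.

**Definition 2.3** The component $\phi_\xi$ is *transversal* at $x^0$ if $\xi\in Q(\phi)$ and, for each $A\in\partial_B\phi(x^0)$, every neighbourhood of $\xi$ contains some $\zeta\in Q(\phi)$ such that $A^T\xi$ and $A^T\zeta$ are linearly independent.

For active functions this definition is applied with $\phi=f$ or $\phi=g$. In Sect. 7 transversality is deduced from a rank condition.

## 3 Tangents of quasiconvex vector functions

In this section $\phi$ is a locally Lipschitz function from $X_0$ to a Euclidean space, with Lipschitz constant $\ell$ near $x^0$. A *tangent* of $\phi$ at $x^0$ is a locally uniform limit of the functions $(\phi(x^0+t_k\,\cdot)-\phi(x^0))/t_k$, where $t_k\to0^+$. By the Arzelà-Ascoli theorem, every sequence $t_k\to0^+$ has a subsequence that defines a tangent. Tangents are not assumed to be unique or homogeneous.

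**Theorem 3.1** *Let $h=\phi_\xi$ be transversal at $x^0$, and let $h(x^0+e)<h(x^0)$ for some $x^0+e\in X_0$. Then there is $\kappa>0$ such that $h(x+se)\le h(x)-\kappa s$ for all $x$ near $x^0$ and all small $s\ge0$.*

*Proof* We have $A^T\xi\ne0$ for all $A\in\partial_B\phi(x^0)$. Hence $|\nabla h|\ge\kappa_0>0$ at the points near $x^0$ where $\phi$ is differentiable. Choose $\rho>0$ such that $h(x+e+v)<h(x)$ whenever $|x-x^0|\le\rho$ and $|v|\le\rho$. By (2), $\langle\nabla h(x),e\rangle\le-\rho\kappa_0$ for almost all $x$ near $x^0$. Integration along almost every line in direction $e$, followed by continuity, gives the assertion. □

The next theorem is the basis of the first-order theory. For $H:\mathbb R^n\to\mathbb R$ with $H(0)=0$ put

$$\partial H=\{a\mid\langle a,x\rangle\le H(x)\text{ for all }x\in\mathbb R^n\}.$$

**Theorem 3.2** *Let $\phi_\xi$ be transversal at $x^0$, let $\Phi$ be a tangent of $\phi$ at $x^0$, and put $H=\Phi_\xi$. If $H(u)\ge0$, then $\langle a,u\rangle\ge0$ for some $a\in\partial H$. In particular $\partial H\ne\emptyset$.*

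*Proof* Put $h=\phi_\xi$. If $x^0$ minimizes $h$, then $H\ge0$ and we take $a=0$. Otherwise take $e$ and $\kappa$ as in Theorem 3.1.

Let $\mathcal T$ be the set of all locally uniform limits

$$\Psi=\lim_k\frac{\phi(x^k+t_k\,\cdot)-\phi(x^k)}{t_k},\qquad x^k\to x^0,\quad t_k\to0^+. \tag{3}$$

This set is closed under locally uniform limits and under $\Psi\mapsto\Psi(z+\cdot)-\Psi(z)$. Each $\Psi\in\mathcal T$ is $\ell$-Lipschitz, and $\Psi_\zeta$ is quasiconvex for $\zeta\in Q(\phi)$. By Theorem 3.1 and the Lipschitz bound, $\xi$ has a neighbourhood $U$ such that

$$\Psi_\zeta(x+se)\le\Psi_\zeta(x)-\kappa s/2\qquad(\Psi\in\mathcal T,\ \zeta\in U,\ x\in\mathbb R^n,\ s\ge0). \tag{4}$$

For $\zeta\in U\cap Q(\phi)$ this implies

$$\sup_{\tau\ge0}\Psi_\zeta(\tau v)<\infty\quad\Longrightarrow\quad\Psi_\zeta(x+v)\le\Psi_\zeta(x)\ \text{ for all }x. \tag{5}$$

Indeed, for large $s$ the ray $se+\mathbb R_+v$ lies in the closed convex set $\{\Psi_\zeta\le\Psi_\zeta(x)\}$, so $v$ is a recession direction of this set.

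In steps $1^0$ and $2^0$ we consider $\Psi\in\mathcal T$ with $\Psi_\xi(x)=\gamma(\langle\nu,x\rangle)$, where $|\nu|=1$ and $\gamma$ is strictly increasing. We prove that $\gamma$ is convex. Note that $\langle\nu,e\rangle<0$ by (4).

$1^0$. *There are $\zeta\in Q(\phi)$ arbitrarily close to $\xi$ such that $\Psi_\zeta(\tau d)\to+\infty$ as $\tau\to+\infty$, for some $d\perp\nu$ depending on $\zeta$.*

Suppose not, and shrink $U$ accordingly. By quasiconvexity, each $\Psi_\zeta$ with $\zeta\in U\cap Q(\phi)$ is then bounded above on every ray $\mathbb R_+d$, $d\perp\nu$. By (5) it is invariant under translations in $\nu^\perp$. Hence (4) gives $\Psi_\zeta(z)<0$ whenever $\langle\nu,z\rangle<0$.

Moving the points $x^k$ in (3) by $o(t_k)$ and passing to a subsequence, we may assume that $\phi'(x^k)$ exists and tends to some $A\in\partial_B\phi(x^0)$. By (2), $\langle A^T\zeta,z\rangle\le0$ whenever $\langle\nu,z\rangle<0$. Thus $A^T\zeta\in\mathbb R_+\nu$ for all $\zeta\in U\cap Q(\phi)$, including $\xi$. This contradicts transversality.

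$2^0$. *The function $\gamma$ is convex.*

Otherwise $\gamma(y_1)+\gamma(y_2)<2\gamma(y_0)$ for some $y_1,y_2$ with midpoint $y_0$. Choose $\zeta,d$ as in $1^0$, with $\theta=\ell|\zeta-\xi|\max_i|y_i|$ so small that the numbers

$$a_i=\gamma(y_i)-\gamma(y_0)+2\theta\qquad(i=1,2)$$

satisfy $a_1+a_2<0$. Put $F(\tau,y)=\Psi_\zeta(\tau d+y\nu)$. Then $|F(\tau,y_i)-F(\tau,0)-\gamma(y_i)|\le\theta$ for $i=0,1,2$.

Let $m(s)$ and $m_i(s)$ be the lengths of the intervals $\{\tau\ge0\mid F(\tau,0)\le s\}$ and $\{\tau\ge0\mid F(\tau,y_i)\le s\}$. The function $m$ is finite, nondecreasing and unbounded, and

$$m(s-\gamma(y_i)-\theta)\le m_i(s)\le m(s-\gamma(y_i)+\theta).$$

For large $s$ all these intervals contain $0$, and the convexity of $\{F\le s\}$ gives $m_1(s)+m_2(s)\le2m_0(s)$. After a shift of $s$ we obtain

$$m(s-a_1)+m(s-a_2)\le2m(s)\quad\text{for large }s.$$

Let $M$ be a primitive of $m$. Then $M(s-a_1)+M(s-a_2)-2M(s)$ is eventually nonincreasing. But $M$ is convex, so this expression is at least $-(a_1+a_2)m(s)$, which tends to $+\infty$. This is a contradiction.

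$3^0$. *The closed convex set $T=\{H\le0\}$ is a cone.*

If $H(z)<0$, then $h(x^0+tz)<h(x^0)$ for some $t>0$. By quasiconvexity $h(x^0+tz)\le h(x^0)$ for all small $t>0$, so $\mathbb R_+z\subset T$. By (4) such points $z$ are dense in $T$, which proves the claim. Moreover $e\in\operatorname{int}T$, $-e\notin T$, and $H=0$ on the boundary of $T$. From (5) we get

$$H(x+z)\le H(x)\qquad(x\in\mathbb R^n,\ z\in T). \tag{6}$$

$4^0$. *Let $v$ be a boundary point at which $T$ has a unique supporting hyperplane, with outer unit normal $\nu$. Then $c\nu\in\partial H$ for some $c>0$.*

By (6), $H(x+jv)$ is nonincreasing in $j$. Since $H(jv)=0$, it converges as $j\to\infty$ to a Lipschitz function $H_\infty\le H$ with $H_\infty(0)=0$. Taking a convergent subsequence of $\Phi(\cdot+jv)-\Phi(jv)$, we see that $H_\infty=\Psi_\xi$ for some $\Psi\in\mathcal T$.

Let $\langle\nu,x\rangle<\langle\nu,\tilde x\rangle$. The tangent cone of $T$ at $v$ is the half-space $\{\langle\nu,\cdot\rangle\le0\}$, so $x-\tilde x+jv\in T$ for large $j$. By (6), $H(x+(i+j)v)\le H(\tilde x+iv)$ for all $i$, whence $H_\infty(x)\le H_\infty(\tilde x)$. By continuity, $H_\infty(x)=\gamma(\langle\nu,x\rangle)$ with $\gamma$ nondecreasing. By (4) $\gamma$ is strictly increasing, and by $2^0$ it is convex. Any subgradient $c$ of $\gamma$ at $0$ is positive, and $H(x)\ge H_\infty(x)\ge c\langle\nu,x\rangle$.

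$5^0$. A closed convex set with interior points is the intersection of its supporting half-spaces at the boundary points where these are unique [16, Theorem 18.8]. Let $H(u)\ge0$ and $\varepsilon>0$. By (4), $u-\varepsilon e\notin T$. Hence $4^0$ gives $a_\varepsilon\in\partial H$ with $\langle a_\varepsilon,u-\varepsilon e\rangle>0$. Since $\partial H$ is compact, it remains to let $\varepsilon\to0$. □

## 4 Necessary conditions

The second alternative in the hypothesis below allows convex or differentiable objectives and constraints alongside the quasiconvex ones.

**Theorem 4.1** *Let $f$ and $g$ be locally Lipschitz, and let $x^0$ be a radial w-minimizer of (1). Suppose that each active function either is transversal at $x^0$, or has at $x^0$ a directional derivative that is convex in the direction. Then*

$$\delta(t)=o(t)\qquad(t\to0^+). \tag{7}$$

*Condition (7) implies that there are $\lambda(t)\in\Lambda$ and $\lambda^0=(\xi^0,\eta^0)\in\Lambda$ such that for all $u\in\mathbb R^n$*

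$$\liminf_{t\to0^+}\frac1t\big(L(x^0+tu,\lambda(t))-L(x^0,\lambda(t))\big)\ge0, \tag{8}$$

$$\limsup_{t\to0^+}\frac1t\big(L(x^0+tu,\lambda^0)-L(x^0,\lambda^0)\big)\ge0. \tag{9}$$

*In particular, if $f$ and $g$ are directionally differentiable at $x^0$, then $\langle\xi^0,f'(x^0,u)\rangle+\langle\eta^0,g'(x^0,u)\rangle\ge0$ for all $u$.*

*Proof* Let $(F,G)$ be a tangent of $(f,g)$ at $x^0$, defined by $t_k\to0^+$. The set

$$M=\bigcup_{(\xi,\eta)\in\Lambda}\partial(F_\xi+G_\eta)$$

is convex and compact. Let $H$ be the component of $(F,G)$ corresponding to an active function. It has the property stated in Theorem 3.2, either by that theorem or because it is sublinear. A positive multiple of $\partial H$ lies in $M$, so $M\ne\emptyset$.

Suppose that $0\notin M$, and choose $u$ with $\langle a,u\rangle<0$ for all $a\in M$. Then $H(u)<0$ for every such $H$. Therefore $F(u)\in-\operatorname{int}C$, and $\langle\eta,G(u)\rangle<0$ for all $\eta\in K'\setminus\{0\}$ with $\langle\eta,g(x^0)\rangle=0$.

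This contradicts optimality, as in [11, Theorem 5.1]. Indeed, $g(x^0)+sG(u)\in-\operatorname{int}K$ for some $s>0$. Otherwise there would be unit vectors $\eta^j\in K'$ with $\langle\eta^j,g(x^0)+G(u)/j\rangle\ge0$, and a cluster point $\eta$ would satisfy $\langle\eta,g(x^0)\rangle=0$ and $\langle\eta,G(u)\rangle\ge0$. Now write $g(x^0+t_ku)=g(x^0)+t_kz^k$, where $z^k\to G(u)$. For large $k$ this point lies between the points $g(x^0)$ and $g(x^0)+sz^k$ of $-K$. Thus $x^0+t_ku$ is feasible, while $f(x^0+t_ku)-f(x^0)\in-\operatorname{int}C$.

Hence $0\in M$, that is, $F_\xi+G_\eta\ge0$ for some $(\xi,\eta)\in\Lambda$. Consequently $\delta(t_k)/t_k\to0$. Every sequence tending to $0^+$ has a subsequence that defines a tangent, so (7) follows.

Assume now (7). Put $\varepsilon(t)=t+\sup_{0<s\le\sqrt t}\delta(s)/s$ and $r(t)=t/\sqrt{\varepsilon(t)}$. Then $r(t)/t\to\infty$ and $\delta(r(t))/t\le\sqrt{\varepsilon(t)}\to0$. A multiplier $\lambda(t)$ attaining $\delta(r(t))$ satisfies (8). Since the difference quotients of $f$ and $g$ are bounded, any cluster point of $\lambda(t)$ as $t\to0^+$ satisfies (9). □

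## 5 Sufficiency and global w-minimizers

**Theorem 5.1** *Let $f$ and $g$ be locally Lipschitz and let $x^0$ be feasible. Suppose that each active function is convex or is transversal at $x^0$, and that $g(\bar x)\in-\operatorname{int}K$ for some $\bar x\in X_0$. Then the following are equivalent:*

(i) *$x^0$ is a radial w-minimizer;*

(ii) *condition (7) holds;*

(iii) *some $\lambda^0=(\xi^0,\eta^0)\in\Lambda$ satisfies (9) for all $u$;*

(iv) *$x^0$ is a global w-minimizer.*

*Moreover, $\xi^0\ne0$ in* (iii).

*Proof* In view of Theorem 4.1, only (iii) ⇒ (iv) and the last assertion need proof. Let $h$ be an active function and $x\in X_0$. If $h(x)\le h(x^0)$, then by quasiconvexity the upper Dini derivative of $h$ at $x^0$ in direction $x-x^0$ is nonpositive. If $h(x)<h(x^0)$, it is negative, by convexity or by Theorem 3.1.

Write $L(\cdot,\lambda^0)$ as a finite positive combination of active functions, by decomposing $\xi^0$ and $\eta^0$. If $\xi^0=0$, all these functions are smaller at $\bar x$ than at $x^0$, which contradicts (9). So $\xi^0\ne0$. Suppose that $x$ is feasible and $f(x)-f(x^0)\in-\operatorname{int}C$. Then none of these functions is larger at $x$ than at $x^0$, and at least one is smaller. This again contradicts (9). □

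## 6 Second derivatives

No continuity is assumed in this section. A function is called *twice differentiable* at $x^0$ if it differs from a polynomial of degree at most two by $o(|x-x^0|^2)$. Recall that quasiconvex functions are Lebesgue measurable, and differentiable almost everywhere [8].

**Theorem 6.1** *Let $h_1,\dots,h_q:X_0\to\mathbb R$, $q\ge3$, be quasiconvex, and let $\sum_ic_ih_i=0$ with nonzero reals $c_i$. Then $h_1,\dots,h_q$ are twice differentiable at almost every point at which they are differentiable with pairwise linearly independent gradients.*

The case $h_3=h_1+h_2$ is the statement on sums given in the abstract. The proof requires three auxiliary theorems. In the first two, $\nu_1,\dots,\nu_q$ are pairwise linearly independent vectors. For $j\ne i$ we choose $v_{ij}$ with $\langle\nu_j,v_{ij}\rangle=0$ and $\langle\nu_i,v_{ij}\rangle=1$. The distributional derivative in direction $v$ is denoted by $D_v$.

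**Theorem 6.2** *Let $\nu_i^k\to\nu_i$ and $\varepsilon_k\to0^+$. Let $w^k=(w^k_1,\dots,w^k_q)$ be defined on balls $B_{R_k}$ with $R_k\to\infty$, and let these functions be uniformly bounded on each fixed ball for large $k$. Suppose that $\sum_ic_iw_i^k=0$ and that each $\langle\nu_i^k,\cdot\rangle+\varepsilon_kw_i^k$ is quasiconvex. Then a subsequence of $(w^k)$ converges locally uniformly to a continuous function.*

*Proof* By the usual proof of the Arzelà-Ascoli theorem, it suffices to show that

$$w_i^k(x^k+d^k)-w_i^k(x^k)\to0 \tag{10}$$

whenever $(x^k)$ is bounded and $d^k\to0$. In proving (10) we may pass to subsequences.

Let $M$ bound $|w^k|$ on $x^k+B_2$ for large $k$. For $x\in x^k+B_1$ and $0<|d|\le1$ we have

$$\langle\nu_i^k,d\rangle\le-2M\varepsilon_k|d|\quad\Longrightarrow\quad w_i^k(x+d)-w_i^k(x)\le-\langle\nu_i^k,d\rangle/\varepsilon_k. \tag{11}$$

Indeed, the quasiconvex function $\langle\nu_i^k,\cdot\rangle+\varepsilon_kw_i^k$ is then no larger at $x+d/|d|$ than at $x$.

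$1^0$. *The case $d^k=O(\varepsilon_k)$.* Put $F_i^k(z)=\langle\nu_i^k,z\rangle+w_i^k(x^k+\varepsilon_kz)$. If $z^k\to z$, $\tilde z^k\to\tilde z$ and $\langle\nu_i,\tilde z\rangle<\langle\nu_i,z\rangle$, then (11) gives $F_i^k(\tilde z^k)\le F_i^k(z^k)$ for large $k$.

Pass to a subsequence along which $F_i^k(s\nu_i/|\nu_i|^2)$ converges for all $i$ and all rational $s$. The limits extend to nondecreasing functions $\gamma_i$ on $\mathbb R$, and $\beta_i(s)=\gamma_i(s)-s$ is bounded. By the preceding comparison, $F_i^k(z^k)\to\gamma_i(\langle\nu_i,z\rangle)$ whenever $z^k\to z$ and $\gamma_i$ is continuous at $\langle\nu_i,z\rangle$. Hence

$$\sum_jc_j\beta_j(\langle\nu_j,z\rangle)=0\quad\text{for almost all }z.$$

Applying $\prod_{j\ne i}D_{v_{ij}}$ we get $\beta_i^{(q-1)}=0$. Being bounded, $\beta_i$ is constant almost everywhere, and then everywhere because $\gamma_i$ is monotone. So $w_i^k(x^k+\varepsilon_kz^k)$ has the same limit for all bounded sequences $(z^k)$. This gives (10).

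$2^0$. *The case $d^k\perp\nu_i^k$.* Put $d=d^k-4M\varepsilon_k|d^k|\,\nu_i^k/|\nu_i^k|^2$. For large $k$ we have $|d|\le2|d^k|$, so (11) gives $w_i^k(x^k+d)-w_i^k(x^k)\le4M|d^k|$. By $1^0$ the upper limit in (10) is nonpositive. Interchanging $x^k$ and $x^k+d^k$ gives (10).

$3^0$. *The general case.* Fix $i$ and put $e^k=\nu_i^k/|\nu_i^k|^2$. By $2^0$ we may assume that $d^k=\tau_ke^k$ with $\tau_k\to0$. Pass to a subsequence along which $b_l=\lim_kw_i^k(x^k+ld^k)$ exists for all integers $l$. Then $|b_l|\le M$.

For $j\neq i$ choose bounded vectors $v_j^k$ with $\langle\nu_j^k,v_j^k\rangle=0$ and $\langle\nu_i^k,v_j^k\rangle=1$. Apply to $\sum_jc_jw_j^k=0$, at the point $x^k+ld^k$, the product of the difference operators with steps $\tau_kv_j^k$, $j\ne i$. By $2^0$ the terms with $j\ne i$ tend to zero. Again by $2^0$, in the remaining term every step can be replaced by $d^k$ with an error $o(1)$. So the differences of order $q-1$ of $(b_l)$ vanish, and $b_l$ is a bounded polynomial in $l$. Thus $b_1=b_0$, which is (10). □

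**Theorem 6.3** *Put $N=4q-3$, and let the distributions $V_i$ satisfy $\sum_ic_iV_i=0$. Then each $D^\kappa V_i$ with $|\kappa|=N$ is a linear combination of distributions $D^\beta D_\tau D_{\tilde\tau}V_j$, where $|\beta|=N-2$ and $\tau,\tilde\tau\perp\nu_j$. The combination does not depend on $V_1,\dots,V_q$.*

*Proof* We work in the ring of differential operators with constant coefficients. Let $I$ be the ideal generated by the $D_\tau$, $\tau\perp\nu_i$. Put $e=\nu_i/|\nu_i|^2$ and $P=\prod_{j\ne i}D_{v_{ij}}^2$. Then $D_e^{2q-2}-P\in I$, so $D_e^{4q-4}\in(P)+I^2$.

A monomial of degree $N$ in $D_e$ and the $D_\tau$ contains either two factors from $I$ or the factor $D_e^{4q-4}$. Hence $D^\kappa$ lies in the homogeneous ideal $(P)+I^2$. It remains to note that $PV_i=-\sum_{j\ne i}(c_j/c_i)PV_j$, and that $P$ contains the factor $D_{v_{ij}}^2$ with $v_{ij}\perp\nu_j$. □

Next we attach measures to a quasiconvex function $h$. After a permutation of the coordinates and possibly a change of sign, write $x=(x',y)\in\mathbb R^{n-1}\times\mathbb R$. A *chart* consists of an open ball $D\subset\mathbb R^{n-1}$, an interval $[y_-,y_+]$ with $D\times[y_-,y_+]\subset X_0$, and an open interval $J$, all with rational data. We require that for $x'\in D$ the function $h(x',\cdot)$ is nondecreasing on $[y_-,y_+]$, and that $h(x',y_-)<t<h(x',y_+)$ for all $t\in J$. The chart *contains* $x^0$ if $x^0\in D\times(y_-,y_+)$ and $h(x^0)\in J$.

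Every point of differentiability with nonzero gradient is contained in a chart with $\partial_yh(x^0)>0$. To see this, translate so that $x^0=0$ and $h(0)=0$, and choose the coordinates so that $c=\partial_yh(0)>0$. For small $\theta$ and $r$ we have $|h(x',y)-cy|\le cr/4$ when $|x'|\le\theta r$ and $|y|\le4r$. Thus $h(x',-4r)<h(x',y)$ for $|y|\le2r$, and quasiconvexity makes $h(x',\cdot)$ nondecreasing on $[-2r,2r]$. We can therefore take $y_-\in[-2r,-r]$, $y_+\in[r,2r]$ and $J\subset(-cr/2,cr/2)$.

On $D\times J$ define

$$u(x',t)=\sup\{y\in[y_-,y_+]\mid h(x',y)\le t\},\qquad\pi(x',t)=(x',u(x',t)).$$

The bounded function $u$ is concave in $x'$ and monotone in $t$, hence Borel. Since $-D_v^2u\ge0$ for $v\in\mathbb R^{n-1}\times\{0\}$, the distributions $\sigma_{lm}=-\partial_l\partial_mu$, $l,m<n$, are Radon measures. Shrinking $D$ and $J$, we may use only charts in which they are finite. Let $\mu_{lm}$ and $\bar\mu$ be the images under $\pi$ of $\sigma_{lm}$ and $\sum_{l,m}|\sigma_{lm}|$.

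For a test function $\psi\in C_c^\infty(\mathbb R^n)$ we write $\psi_r(x)=r^{-n}\psi(x/r)$.

**Theorem 6.4** *Let a chart of $h$ contain $0$, let $h$ be differentiable at $0$ with $\partial_yh(0)>0$, and let $\bar\mu(B_r)=O(r^n)$. Let $\psi$ be a test function supported in $B_R$. Let $a$ be an affine function with gradient $\nu$ and $|h-a|\le\varepsilon r$ on $B_{2Rr}$. Put $\tau_l=e_l-(\nu_l/\nu_n)e_n$, where $e_l$ are the coordinate vectors and $\nu_l$ the coordinates of $\nu$. If $r$, $\varepsilon$ and $|\nu-\nabla h(0)|$ are small enough, then*

$$\int(h-a)\,D_{\tau_l}D_{\tau_m}\psi_r\,dx=\int\psi_r\,d\mu_{lm}+O(\varepsilon+\varepsilon^2/r),$$

*with a constant independent of $r$, $\varepsilon$ and $a$.*

*Proof* We may assume that $B_{2Rr}\subset D\times(y_-,y_+)$, that $h$ and $a$ map $B_{2Rr}$ into $J$, and that $\theta=\varepsilon r/\nu_n<Rr$. For $z=(x',t)$ define the affine map $\pi_0(z)=(x',u_0(z))$ by $a(\pi_0(z))=t$. For $x=(x',y)\in B_{2Rr}$ and $t\in J$ put

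$$k(x,t)=1_{\{t<h(x)\}}-1_{\{t<a(x)\}}.$$

If $y\ne u(z)$, then $k(x,t)=1_{\{y>u(z)\}}-1_{\{y>u_0(z)\}}$. If $k(x,t)\ne0$, then $|t-a(x)|\le\varepsilon r$, that is, $|y-u_0(z)|\le\theta$. Applying this to points $y$ between $u(z)$ and $u_0(z)$, we obtain

$$\pi(z)\in B_{Rr}\ \text{ or }\ \pi_0(z)\in B_{Rr}\quad\Longrightarrow\quad|u(z)-u_0(z)|\le\theta. \tag{12}$$

Hence $\psi_r\circ\pi-\psi_r\circ\pi_0$ is $O(\varepsilon r^{-n})$, and it vanishes outside $\pi^{-1}(B_{2Rr})$. Put $\chi=D_{\tau_l}D_{\tau_m}\psi_r$, so that $\partial_l\partial_m(\psi_r\circ\pi_0)=\chi\circ\pi_0$. Then

$$\int\psi_r\,d\mu_{lm}=\int\psi_r\circ\pi_0\,d\sigma_{lm}+O(\varepsilon)=\int(u_0-u)\,\chi\circ\pi_0\,dz+O(\varepsilon).$$

We have $\int k\,dt=h-a$. When $\pi_0(z)\in B_{Rr}$, we also have $\int k\,dy=u_0-u$, by (12). Therefore

$$\int(h-a)\chi\,dx-\int(u_0-u)\,\chi\circ\pi_0\,dz=\iint k(x,t)\big(\chi(x)-\chi(\pi_0(x',t))\big)\,dx\,dt.$$

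Here $\iint|k|=O(\varepsilon r^{n+1})$, and where $k\ne0$ the bracket is $O(\theta r^{-n-3})$. So the right-hand side is $O(\varepsilon^2/r)$. □

*Proof of Theorem 6.1*

$1^0$. *Choice of the points.* We use the standard fact that a test function whose moments of order less than $N$ vanish is a sum of derivatives of order $N$ of test functions. Fix test functions $\chi_\alpha$, $|\alpha|<N$, with $\int\chi_\alpha x^\beta dx=\delta_{\alpha\beta}$ for $|\beta|<N$. We can then write

$$-\operatorname{div}(x\chi_\alpha)-|\alpha|\chi_\alpha=\sum_{|\kappa|=N}D^\kappa\psi^{\alpha\kappa}. \tag{13}$$

Let $\mathcal P$ be the finite set of all $D^\beta\psi^{\alpha\kappa}$ with $|\beta|=N-2$. Its elements have integral zero.

For a finite signed measure $\mu$, almost every $x^0$ has the following properties:

(a) $r^{-n}|\mu-\theta\,dx|(x^0+B_r)\to0$ as $r\to0$, for some real $\theta$;

(b) $\int_\varepsilon^1\big(\int\psi_r(x-x^0)\,d\mu(x)\big)\frac{dr}r$ has a finite limit as $\varepsilon\to0$, for each $\psi\in\mathcal P$.

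Property (a) is Lebesgue's differentiation theorem. For (b), let $\psi$ be supported in $B_R$ and put $k_\varepsilon=\int_\varepsilon^\infty\psi_r\,dr/r$. The kernel $k_0$ is smooth off the origin, is homogeneous of degree $-n$, and has mean zero on the unit sphere. For such a kernel the principal value of $\int k_0(x-x^0)\,d\mu(x)$ exists almost everywhere, by the theorem of Calderón and Zygmund [5]. Outside $B_{R\varepsilon}$ we have $k_\varepsilon=k_0$. Inside, $k_\varepsilon=\varepsilon^{-n}k_1(\cdot/\varepsilon)$ with $k_1$ bounded, so the contribution of this ball converges by (a). This proves (b).

The functions $h_i$ have only countably many charts. It therefore suffices to consider a point $x^0$, with pairwise independent gradients $\nu_i=\nabla h_i(x^0)$, at which (a) and (b) hold for all the measures $\mu_{lm},\bar\mu$ of all charts. Translate $x^0$ to $0$, and fix for each $h_i$ a chart as in Theorem 6.4. Put

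$$h=(h_1,\dots,h_q),\qquad V(x)=h(x)-h(0)-h'(0)x.$$

Both functions take values in $\Pi=\{y\mid\sum_ic_iy_i=0\}$. Fix $r_0>0$ such that $V$ is bounded on $B_{r_0}\subset X_0$.

$2^0$. *We have $V(x)=O(|x|^{7/4})$.* Let $\omega(r)$ be the minimum of $\sup_{B_r}|h-a|$ over affine maps $a:\mathbb R^n\to\Pi$, and let $a_r$ attain it. Then $\omega(r)=o(r)$, and $a_r(x)\to h(0)+h'(0)x$ as $r\to0$. Since $|a_{2r}-a_r|\le2\omega(2r)$ on $B_r$, we have

$$|a_{2r}(x)-a_r(x)|\le2\omega(2r)(1+|x|/r)\qquad(x\in\mathbb R^n). \tag{14}$$

If $\omega(r)=O(r^{7/4})$, summing (14) over the radii $2^{-j}r$ proves the claim.

Otherwise, by nearly maximizing $\omega(r)r^{-7/4}$ on $[1/k,r_0]$, we find $r_k\to0$ such that

$$\omega(r_k)r_k^{-7/4}\to\infty,\qquad\omega(r)\le2\omega(r_k)(r/r_k)^{7/4}\quad(r_k\le r\le r_0).$$

Put $\varepsilon_k=\omega(r_k)/r_k$ and $w^k(x)=(h-a_{r_k})(r_kx)/\omega(r_k)$. Summing (14) over the radii $2^jr_k$ gives $|w^k|\le\mathrm{const}\cdot R^{7/4}$ on $B_R$ for $1\le R\le r_0/(2r_k)$. Theorem 6.2 applies, with $\nu_i^k$ the gradients of the components of $a_{r_k}$. So a subsequence of $(w^k)$ converges locally uniformly to a continuous $w:\mathbb R^n\to\Pi$ of growth $O(|x|^{7/4})$. The uniform distance on $B_1$ from $w$ to the affine maps into $\Pi$ equals $1$.

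For each test function $\psi$, Theorem 6.4 gives

$$\frac{\varepsilon_k}{r_k}\int w_i^k\,D_{\tau_l^k}D_{\tau_m^k}\psi\,dx=O(1+\varepsilon_k^2/r_k),$$

where the vectors $\tau_l^k$ converge to a basis of $\nu_i^\perp$. Since $\varepsilon_k\to0$ and $\varepsilon_k/r_k\to\infty$, we get $D_\tau D_{\tilde\tau}w_i=0$ for all $\tau,\tilde\tau\perp\nu_i$. By Theorem 6.3, $w$ is a polynomial. By its growth it is affine, a contradiction.

$3^0$. *The functions $V^r(x)=V(rx)/r^2$ converge as distributions to a quadratic map.* Apply Theorem 6.4 to $h_j$ and its tangent affine function. By $2^0$ we may take $\varepsilon=O(r^{3/4})$. With the vectors and measures belonging to $h_j$, we obtain

$$\langle D_{\tau_l}D_{\tau_m}V_j^r,\psi\rangle=\int\psi_r\,d\mu_{lm}+O(r^{1/2}).$$

Let $|\kappa|=N$. By Theorem 6.3, $\langle D^\kappa V_i^r,\psi\rangle$ equals, up to $O(r^{1/2})$, a fixed linear combination of integrals of the functions $(D^\beta\psi)_r$, $|\beta|=N-2$, against the chart measures. Since $\int D^\beta\psi\,dx=0$, property (a) gives

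$$\langle D^\kappa V^r,\psi\rangle\to0\qquad(r\to0). \tag{15}$$

Put $p_\alpha(r)=\langle V^r,\chi_\alpha\rangle=r^{-n-2}\int V(x)\chi_\alpha(x/r)\,dx$. Differentiating and using (13), we get

$$\big(r^{2-|\alpha|}p_\alpha(r)\big)'=r^{1-|\alpha|}b_\alpha(r),\qquad b_\alpha(r)=\sum_{|\kappa|=N}\langle V^r,D^\kappa\psi^{\alpha\kappa}\rangle.$$

By (15), $b_\alpha(r)\to0$. By (b) and the representation above, the improper integral $\int_0b_\alpha(r)\,dr/r$ converges. Hence $p_\alpha(0^+)$ exists when $|\alpha|=2$. When $|\alpha|\ne2$, l'Hôpital's rule gives $p_\alpha(r)\to0$. For $|\alpha|<2$ the rule applies because $p_\alpha(r)=o(1/r)$, and for $|\alpha|>2$ because $r^{2-|\alpha|}\to\infty$.

Every test function $\psi$ is the sum of $\sum_\alpha(\int\psi x^\alpha dx)\chi_\alpha$ and of derivatives of order $N$ of test functions. With (15) this shows that $V^r\to P$ as distributions, where $P(x)=\sum_{|\alpha|=2}p_\alpha(0^+)x^\alpha$.

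$4^0$. *The convergence is locally uniform.* Put $\bar\omega(r)=\sup_{B_r}|V|$, and suppose that $\bar\omega(r)/r^2$ is unbounded. Choose $r_k$ as in $2^0$, with $\bar\omega$ and the exponent $2$. By Theorem 6.2, a subsequence of $V(r_k\,\cdot)/\bar\omega(r_k)$ converges locally uniformly to a continuous function with supremum norm $1$ on $B_1$. But these functions equal $(r_k^2/\bar\omega(r_k))V^{r_k}$, so by $3^0$ they tend to zero as distributions. This contradiction shows that $\bar\omega(r)=O(r^2)$.

Now Theorem 6.2 applies to $w^k=V^{r_k}$ and $\varepsilon_k=r_k$, for any sequence $r_k\to0^+$. By $3^0$ the only possible limit is $P$. Thus $V(x)=P(x)+o(|x|^2)$. □

## 7 The role of the ordering cone

We now turn the hypotheses of the preceding sections into rank conditions and show that these are sharp.

**Definition 7.1** The number $s(K)$ is the least dimension of the linear span of a nonempty relatively open subset of $E(K)$.

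Thus $s(K)=1$ exactly when $E(K)$ has an isolated point. For a feasible point $x^0$ and an integer $l$ consider the condition

$$\mathbb R_l:\qquad\operatorname{rank}A\ge l\ \text{ and }\ A^T\eta\ne0\quad\text{for all }A\in\partial_Bg(x^0)\text{ and all active }g_\eta.$$

Its second part is a nonsmooth form of the nonvanishing gradient condition of [3].

**Theorem 7.1** *Let $1\le l\le p$.*

(i) *Let $l\ge p-s(K)+2$. If $g$ is locally Lipschitz, $K$-quasiconvex and satisfies $\mathbb R_l$ at $x^0$, then every active $g_\eta$ is transversal at $x^0$. Consequently (7)–(9) hold whenever $f$ is $C$-convex and $x^0$ is a radial w-minimizer.*

(ii) *Let $l\le p-s(K)+1$. Then there is a problem (1), with $f$ scalar and linear and $g$ piecewise linear and $K$-quasiconvex, that satisfies Slater's condition and has a global minimizer at which $\mathbb R_l$ holds, but no $\lambda^0\in\Lambda$ satisfies (9) for all $u$. In particular (7) fails there.*

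*Hence full rank guarantees the multiplier rule if and only if $K'$ has no isolated extreme ray.*

*Proof* (i) Let $g_\eta$ be active, let $A\in\partial_Bg(x^0)$, and let $U$ be a neighbourhood of $\eta$ in $E(K)$. Then $U\subset Q(g)$. The kernel of $A^T$ has dimension at most $p-l$, so $A^TU$ spans a space of dimension at least $s(K)-p+l\ge2$. Since $A^T\eta\ne0$, some $A^T\zeta$ with $\zeta\in U$ is independent of $A^T\eta$. If $f$ is $C$-convex, its active functions are convex and $f$ is locally Lipschitz, so Theorem 4.1 applies.

(ii) Take a nonempty open $U\subset E(K)$ whose span $S$ has dimension $s(K)$. The exposed points of a compact convex set are dense among its extreme points [16, Theorem 18.6]. Applying this to the base $\{\eta\in K'\mid\langle\eta,b_K\rangle=1\}$, we find $\bar\eta\in U$ and $w\in K$ with

$$\{\eta\in K'\mid\langle\eta,w\rangle=0\}=\mathbb R_+\bar\eta.$$

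The direction $\bar\eta$ is extreme and lies outside the closure of $E(K)\setminus U$. So it lies outside the closed convex cone generated by that set. Hence there is $a\in Z$ with $\langle\bar\eta,a\rangle<0$ and $\langle\zeta,a\rangle\ge0$ for $\zeta\in E(K)\setminus U$. Scale $a$ so that $b_K+a\in\operatorname{int}K$. On $X_0=\mathbb R\times S^\perp$ define

$$f(y,z)=-y,\qquad g(y,z)=-w+y\,b_K+\max(y,0)\,a+z.$$

For $\zeta\in U$ the function $g_\zeta$ is an increasing function of $y$ alone. For the other $\zeta\in E(K)$ it is convex. Thus $g$ is $K$-quasiconvex. Also $g(-1,0)\in-\operatorname{int}K$.

At $x^0=0$ the only active constraint is $g_{\bar\eta}$. It equals $\alpha y$ for $y\le0$ and $\beta y$ for $y\ge0$, where $\alpha>\beta>0$. So $x^0$ is a global minimizer. Both limiting Jacobians are injective, hence of rank $p-s(K)+1$, and $\mathbb R_l$ holds. For $\lambda^0=(\xi,\mu\bar\eta)$, condition (9) in the directions $(\pm1,0)$ reads $\mu\beta\ge\xi\ge\mu\alpha$. This forces $\xi=\mu=0$, which is excluded. □

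For $K=\mathbb R_+$, part (ii) is essentially Example 8.4 of [11].

We say that $K$ has a *half-line factor* if it is linearly isomorphic to $\mathbb R_+\times K_1$ for some cone $K_1$, possibly of dimension zero.

**Theorem 7.2** *The following are equivalent:*

(i) *$K$ has no half-line factor;*

(ii) *for every $n$ and $X_0$, every $K$-quasiconvex $g:X_0\to Z$ is twice differentiable at almost every point where $\operatorname{rank}g'(x)=p$.*

*Moreover, for every $K$, each $K$-quasiconvex $g$ is twice differentiable at almost every point where $\operatorname{rank}g'(x)\ge p-s(K)+2$.*

*Proof* (i) ⇒ (ii). Suppose that some $\eta\in E(K)$ lies outside the span $S$ of the other elements of $E(K)$. Then $K'=\mathbb R_+\eta\oplus(K'\cap S)$, and passing to the polar cone gives a half-line factor of $K$. So under (i) every $\eta\in E(K)$ occurs in a linear relation, with nonzero coefficients, among finitely many distinct elements of $E(K)$. These elements are pairwise independent. Where $g'(x)^T$ is injective, the gradients of the corresponding components of $g$ are pairwise independent too. It remains to apply Theorem 6.1, letting $\eta$ run through a basis of $Z$ contained in $E(K)$.

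(ii) ⇒ (i). Let $K=\mathbb R_+\times K_1$, and put

$$g(x)=(\gamma(x_1),x_2,\dots,x_p),\qquad\gamma(s)=2s+\sum_{j\ge1}8^{-j}\sin(4^js).$$

Here $\gamma$ is of class $C^1$ and $\gamma'\ge1$. So $g$ is $K$-quasiconvex and has rank $p$ everywhere. Let $\theta$ be a Schwartz function whose Fourier transform is supported in $(1/2,2)$ and equals $1$ at $1$. All moments of $\theta$ vanish, and

$$\Big|\int\gamma(s_0+4^{-j}s)\,\theta(s)\,ds\Big|=8^{-j}/2.$$

If $\gamma$ were twice differentiable at $s_0$, this integral would be $O(16^{-j})$. Hence $g$ is nowhere twice differentiable.

For the last assertion fix a countable dense set $E_0\subset E(K)$, and let $A=g'(x)$ have rank at least $p-s(K)+2$. As in the proof of Theorem 7.1 (i), for each $v\in\mathbb R^n$ the closed set $\{\zeta\in E(K)\mid A^T\zeta\in\mathbb Rv\}$ has empty interior in $E(K)$. By perturbing a basis contained in $E(K)$ one vector at a time, we obtain a basis $\eta^1,\dots,\eta^p\in E_0$ whose images under $A^T$ are pairwise independent. For each $i$ choose $\zeta^i\in E_0$ close to $\eta^i$, with $A^T\zeta^i$ independent of each $A^T\eta^j$. The expansion of $\zeta^i$ in this basis is a linear relation in which $\eta^i$ has a nonzero coefficient. Only countably many relations arise in this way. Outside the union of their exceptional sets in Theorem 6.1, all $g_{\eta^i}$ are twice differentiable at $x$, and hence so is $g$. □

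*Remark 7.1* Let $f$ be $C$-convex, and let $g$ be locally Lipschitz and twice differentiable at a radial w-minimizer $x^0$. Theorem 4.1 gives a constant multiplier, and the Taylor expansion of $g$ improves (7) to $\delta(t)=O(t^2)$.

*Remark 7.2* The two classifications differ. At full rank, an orthant has neither of the two properties. The cone over a square has the Alexandrov property but not the multiplier rule. A cone whose polar has no isolated extreme ray has both.

## 8 The semidefinite and Lorentz cones

**Theorem 8.1** *Let $K$ be the cone of positive semidefinite symmetric matrices of order at least 2, or a Lorentz cone of dimension at least 3. Let $g$ be $K$-quasiconvex.*

(i) *The function $g$ is twice differentiable at almost every point where $\operatorname{rank}g'(x)\ge2$.*

(ii) *Suppose in addition that $g$ is locally Lipschitz, satisfies Slater's condition, and satisfies $\mathbb R_2$ at the feasible point $x^0$. Let $f$ be $C$-convex. Then $x^0$ is a global w-minimizer of (1) if and only if $\delta(t)=o(t)$. This is also equivalent to the existence of one multiplier $(\xi^0,\eta^0)\in\Lambda$, with $\xi^0\ne0$, that satisfies (9) in all directions.*

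*Proof* The set $E(K)$ consists of the matrices $vv^T$ with $|v|=1$ in the first case, and is a sphere of positive dimension in the second. In both cases it is a connected real analytic manifold that spans $Z$. A linear functional vanishing on a nonempty open part of it is therefore zero, so $s(K)=p$. Now apply Theorems 7.2, 7.1 and 5.1. □

The last example shows that $\lambda(t)$ in (8) cannot in general be taken constant. Equivalently, the upper limit in (9) cannot be replaced by the lower one. It also shows that our hypotheses do not imply directional differentiability.

*Example 8.1* Let $K=\{z\in\mathbb R^3\mid z_3\ge(z_1^2+z_2^2)^{1/2}\}$, $b=(0,0,1)$ and $w=(1,0,1)$. For small $x\in\mathbb R^3\setminus\{0\}$ put $r=|x|$, $s=\ln(1/r)$ and

$$N(r)=r(1+1/s),\qquad\rho(r)=2+\sin\ln\ln s,\qquad g(x)=-w+\frac{2x+N(r)\,b}{\rho(r)}.$$

Put also $g(0)=-w$. We have

$$N'=N/r+s^{-2},\qquad N''\ge\frac1{rs^2},\qquad r|\rho'|+r^2|\rho''|=o(1/s).$$

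Hence $g'(x)=(2I+b\,x^T/r)/\rho+o(1)$. So $g$ is Lipschitz on a small open ball $X_0$ about the origin, and its limiting Jacobians at $x^0=0$ are invertible. Slater's condition holds at $-tb$ for small $t>0$.

We check that $g$ is $K$-quasiconvex when $X_0$ is small enough. Let $\eta=(\omega,1)$ with $|\omega|=1$, and put $P=2\langle\eta,x\rangle+N$ and $h=P/\rho$. It suffices to show that $h$ is quasiconvex. Denote by dots the derivatives at $x\ne0$ along a unit vector $d$, and put $\alpha=\langle d,x\rangle/r$ and $\beta=\sqrt{1-\alpha^2}$. Uniformly in $\omega$ and $d$,

$$\dot P=\alpha P/r+O(\beta+s^{-2}),\qquad\ddot P=N''\alpha^2+N'\beta^2/r\ge\frac{\beta^2+s^{-2}}{2r}.$$

Suppose that $\dot h=0$. Then $\dot P=h\dot\rho=o(1)\,\alpha P/r$. This gives $P/r=O(\beta+s^{-2})$ when $|\alpha|\ge1/2$, and the same estimate is trivial when $|\alpha|<1/2$. Since $\ddot\rho=o(1/(sr^2))$, we get $h\ddot\rho=o((\beta^2+s^{-2})/r)$. Therefore $\rho\ddot h=\ddot P-h\ddot\rho>0$ for small $r$. Thus on a segment avoiding the origin $h$ attains its maximum at an endpoint. By continuity the same holds on every segment.

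Now let $\bar\eta=(-1,0,1)$, which spans the only active ray, and put $\sigma(x)=2\langle\bar\eta,x\rangle+|x|$. Choose a unit vector $v$ with $\sigma(v)=0$. Put $a=\nabla\sigma(v)\ne0$ and $f(x)=-\langle a,x\rangle$. Feasible points satisfy $\langle a,x\rangle\le\sigma(x)\le0$, so $x^0$ is a global minimizer. By Theorems 8.1 and 4.1, conditions (7)–(9) hold.

Suppose that (8) held with a constant multiplier $(\xi,\mu\bar\eta)$. The function $\rho$ takes the values $1$ and $3$ arbitrarily near $r=0$. Hence

$$-\xi\langle a,u\rangle+\mu\sigma(u)/c\ge0\qquad\text{for all }u\text{ and for }c=1,\,3.$$

The left-hand side vanishes at $u=v$, so its gradient vanishes there. This gives $\xi=\mu=\mu/3$, that is, $\xi=\mu=0$, which is impossible.
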